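# Model-free attainment of the optimal H-infinity attenuation for linear discrete-time systems with unmeasured disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the optimal H-infinity attenuation $\gamma^*$ of an unknown linear plant can be attained online, up to an additive offset, when the disturbance can be neither injected nor measured. One deterministic output-feedback controller is constructed from the cost weight and the numbers of inputs and outputs. It is given no order, parameter bound, disturbance bound or stabilizing policy. Consider any finite-order stabilizable and detectable plant that has $\gamma^*>0$ and meets a unit-circle rank condition, which is automatic under state feedback. For every disturbance and every horizon, learning period included, the controller guarantees
$$\|z\|_2\le\gamma^*\|w\|_2+c\,(1+|x_0|+\|w\|_\infty)^2,$$
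where $c$ depends on the plant. The exponent 2 cannot be lowered. More generally, for $0\le\alpha<1$, deterministic controllers can guarantee an offset of order $\|w\|_2^\alpha+(1+|x_0|+\|w\|_\infty)^\beta$ on all such plants if and only if $(1+\alpha)\beta\ge2$. Necessity already holds for two arbitrarily close first-order plants.

*Keywords:* Zero-sum games; $H_\infty$ optimal control; Model-free control; Adaptive control; Output feedback

## 1. Introduction

The $H_\infty$ problem is a zero-sum game between a controller and a disturbance (Başar & Bernhard, 1995). Al-Tamimi, Lewis, and Abu-Khalaf (2007) solved this game by Q-learning, without the system matrices. Their learner plays both sides: it generates the disturbance and adds probing noise to it. It also needs a feasible level $\gamma$, and the attenuation guarantee applies only to the limiting controller. The question studied here is whether a learner that plays only its own side can reach the optimal level, with the cost of learning counted.

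Several lines of work bear on this question. Off-policy methods (Luo, Wu, & Huang, 2015; Kiumarsi, Lewis, & Jiang, 2017) need not adjust the disturbance, but they measure it and require sufficiently rich data. Universal controllers stabilize large classes of plants without optimizing performance (Mårtensson, 1985). Finite $\ell_2$ gains under large uncertainty were obtained by Cusumano and Poolla (1988), Chen, Ghai, Hazan, and Megretski (2021), and Rantzer (2021, 2026). These gains are set by the uncertainty class and generally exceed the optimum of the true plant. Ho (2026) found the exact worst-case peak for a scalar plant with an unknown pole.

The closest results are regret bounds. For strongly convex costs, Simchowitz (2020) obtained regret $\sqrt T$, up to logarithms, given a stabilizing controller and a bounded disturbance fixed in advance. Chen and Hazan (2021) removed the stabilizing controller. They assume a measured state, controllability, and known bounds on the plant and the disturbance, and they leave the stabilizable case open. Both bounds grow with the horizon, so they give no attenuation inequality for a disturbance of finite energy.

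For a fixed quadratic cost, Theorem 1 below removes these assumptions and the logarithms, and replaces the horizon by the disturbance energy. It covers disturbances that react to the probing. Theorem 2 deduces the optimal attenuation, and Theorem 3 shows that its exponents are sharp. Unlike the two regret papers, this paper does not treat time-varying costs or give explicit constants.

Several ingredients are borrowed. Large deterministic pulses are used as in Chen and Hazan (2021), and restarts triggered by energy as in Chen et al. (2021). Gradient tuning of a Youla parameter appears in adaptive-Q control (Tay, Mareels, & Moore, 1998) and in Agarwal, Bullins, Hazan, Kakade, and Singh (2019). The second-order effect of model error on regret is due, in this adversarial setting, to Simchowitz (2020). A short direct proof of the form needed here is given in Lemma 8.

"Model-free" means that no model information is supplied. The controller does fit temporary predictors.

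## 2. Input–output setup for discrete-time linear quadratic zero-sum games

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad y_k=Cx_k+Dw_k, \tag{1}$$
of order $n\ge1$, with $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. For a weight $R\ge0$ put
$$\zeta_k=\begin{bmatrix}y_k\\u_k\end{bmatrix},\qquad G=\operatorname{diag}(R,I),\qquad z_k=G^{1/2}\zeta_k .$$
The controller knows $m,p,R$ and chooses $u_k$ from $y_0,\dots,y_k$. State feedback is the case $C=I$, $D=0$. For a horizon $T$, write
$$\|w\|_T^2=\sum_{k=0}^T|w_k|^2,\qquad \rho=1+|x_0|+\max_{k\le T}|w_k| .$$

**Assumption 1.** $(A,B)$ is stabilizable and $(R^{1/2}C,A)$ is detectable.

This assumption is in force throughout. A *stabilizing controller* means a causal, finite-order, linear time-invariant controller that internally stabilizes (1) and starts at rest. The optimal attenuation $\gamma^*$ is the infimum, over these controllers, of the $H_\infty$ norm from $w$ to $z$. The next assumption is used only to show that the infimum is attained. It always holds under state feedback.

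**Assumption 2.** The rank of $\begin{bmatrix}A-\lambda^{-1}I&E\\C&D\end{bmatrix}$ is constant on $|\lambda|=1$.

Signals vanish at negative times, and $\lambda$ denotes the unit delay. A matrix power series $F=\sum_{l\ge0}F_l\lambda^l$ acts by convolution. Call it *summable* if
$$\|F\|_*=\sum_{l\ge0}(l+1)^2\|F_l\|<\infty .$$
This norm is submultiplicative and bounds the $\ell_2$ and $\ell_\infty$ gains. Stable rational filters, meaning those without poles in $|\lambda|\le1$, are summable. The regressor of order $\nu$ is the column $\psi_k^\nu=(\zeta_{k-1},\dots,\zeta_{k-\nu})$.

Fix a stabilizing controller $K$. Let $\zeta^*,z^*$ be the signals it produces from the same $x_0$ and $w$, and put $e=\zeta-\zeta^*$. The letter $c\ge1$ denotes constants that may change from line to line. They depend only on the plant, $R$, $K$ and the design exponent $\alpha$.

**Lemma 1.** *The following hold for every input sequence.*

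(a) *There is a fixed matrix $\theta$ with $y_k=\theta\psi^n_k+d_k$, where $|d_k|\le c\rho$ for $k\le T$, and $d=0$ if $x_0=0$ and $w=0$.*

(b) *There are a fixed polynomial matrix $\mathcal N$, with $\mathcal N(0)=[0\;\;I]^{\rm T}$, and a fixed summable $\mathcal K$ such that*
$$\mathcal K\mathcal N=I,\qquad \mathcal K\zeta^*=0,\qquad e=\mathcal N\mathcal K\zeta=\mathcal N\mathcal Ke .$$
*The trajectories with $x_0=0$ and $w=0$ are exactly the signals $\mathcal N\xi$. Also $|\zeta_k^*|\le c\rho$ for $k\le T$.*

(c) *There is a fixed summable $\mathcal O$ with $e=\mathcal OG^{1/2}e$. Moreover $\|\zeta\|_T\le c(\|z\|_T+\|w\|_T+|x_0|)$, with this $c$ independent of $K$.*

**Proof.** The unobservable part of $(C,A)$ is stable. Removing it changes neither $\zeta$ nor the assumptions, so take $(C,A)$ observable. Choose $L_o$ with $A_o=A-L_oC$ nilpotent. Iterating
$$x_{k+1}=A_ox_k+L_oy_k+Bu_k+(E-L_oD)w_k$$
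gives (a), with $d_k=CA_o^kx_0+(\Omega w)_k$ and the polynomial
$$\Omega=D+\lambda C(I-\lambda A_o)^{-1}(E-L_oD). \tag{2}$$

For (b), factor $\mathcal P=\lambda C(I-\lambda A)^{-1}B$ as $\mathcal N_y\mathcal N_u^{-1}$, with right coprime polynomials and $\mathcal N_u(0)=I$. Set
$$\mathcal N=\begin{bmatrix}\mathcal N_y\\ \mathcal N_u\end{bmatrix},\qquad \mathcal K=\mathcal N_u^{-1}(I-K\mathcal P)^{-1}[-K\;\;I].$$
Internal stability makes $\mathcal N\mathcal K$ stable and bounds $\zeta^*$. Since $\mathcal N$ has a polynomial left inverse, $\mathcal K$ is stable too. The identities follow from $u^*=Ky^*$ and $e=\mathcal N\mathcal N_u^{-1}(u-u^*)$.

For (c), choose $L_1$ with $A-L_1R^{1/2}C$ stable. Then $x$ is the state of a stable system driven by $z$ and $w$. Apply this to $\zeta$, and to $e$, for which the disturbance and the initial state are zero. □

**Lemma 2.** *Under Assumption 2, some stabilizing controller attains $\gamma^*$.*

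**Proof.** Two standard results are used. By the Youla parametrization, the maps from $w$ to $\zeta$ given by stabilizing controllers are exactly $\Phi_0+\mathcal NQ\Omega$, where $\Phi_0$ is one such map and $Q$ is stable and rational (Zhou, Doyle, & Glover, 1996). Also, every level above $\gamma^*$ is met by a controller of order at most $n$ (Gahinet & Apkarian, 1994).

Take closed loops $\Phi_j=\Phi_0+\mathcal NQ_j\Omega$ of order at most $2n$ with $\|G^{1/2}\Phi_j\|_{H_\infty}\to\gamma^*$. By Lemma 1(c), they are uniformly bounded on the closed unit disc.

Write $\Phi_j=V_j/\chi_j$, with degrees at most $2n$, where $\chi_j(0)=1$ and $\chi_j$ has no zero in that disc. The coefficients of $\chi_j$ are bounded, and $\|V_j\|\le c|\chi_j|$ on the disc. Along a subsequence both polynomials converge. The limit $\Phi=V/\chi$ inherits the bound, so it is stable. By Hurwitz's theorem $\chi$ has no zero in the open disc. Hence $\Phi_j\to\Phi$ locally uniformly there, and $\|G^{1/2}\Phi\|_{H_\infty}\le\gamma^*$.

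Applying a polynomial left inverse of $\mathcal N$ gives $\Phi=\Phi_0+\mathcal NY$, where $Y=\lim Q_j\Omega$ is stable and rational. Let $\Omega=U_1\operatorname{diag}(\omega_1,\dots,\omega_q,0)U_2$ be a Smith form. The rank of $\Omega(\lambda)$ is the rank in Assumption 2 minus the state dimension, so no $\omega_l$ vanishes on the unit circle.

For $l\le q$, column $l$ of $Q_j\Omega U_2^{-1}$ vanishes at the zeros of $\omega_l$ in the open disc, with multiplicity. The other columns are zero. Both properties pass to $YU_2^{-1}$. Dividing its columns by the $\omega_l$ gives $Y=Q\Omega$ with $Q$ stable and rational. □

The controller cannot observe the size of the state. It uses instead the *recent peak*
$$\langle\xi\rangle_\tau=\max_{l\ge1}\frac{|\xi_{\tau-l}|}{l}.$$
Given $\tau$, split a signal as $\xi=\xi^-+\xi^+$, with the two parts supported on $k<\tau$ and $k\ge\tau$.

**Lemma 3.** *For summable $F$ and $k\ge0$, each of*
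$$\langle F\xi\rangle_\tau,\qquad \sum_{j\ge\tau}|(F\xi^-)_j|,\qquad (k+1)\,|(F\xi^-)_{\tau+k}|$$
*is at most $\|F\|_*\langle\xi\rangle_\tau$.*

**Proof.** Insert $|\xi_{\tau-l}|\le l\langle\xi\rangle_\tau$. The factor multiplying $\|F_q\|\langle\xi\rangle_\tau$ is at most $q+1$, $q(q+1)/2$ and $(k+1)\max\{q-k,0\}$, respectively. Each is at most $(q+1)^2$. □

## 3. Model-free online tuning without access to the disturbance

### 3.1. Derivation of the predictor and the action network

A *predictor* of order $\nu$ is a matrix $\hat\theta$ used to approximate $y_k$ by $\hat\theta\psi_k^\nu$. The regressor obeys
$$\psi_{k+1}^\nu=S\psi_k^\nu+J_yy_k+J_uu_k,$$
where $S$ is the block shift and $J=[J_y\;\;J_u]$ inserts the first block.

Call $\hat\theta$ *$i$-admissible* if $\nu\le i$, $\|\hat\theta\|\le2^i$, the pair $(S+J_y\hat\theta,J_u)$ is stabilizable, and its regulator Riccati solution with identity weights satisfies $\hat P\le4^iI$. With the corresponding gain $\hat L$,
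$$\hat P=I+\hat L^{\rm T}\hat L+A_c^{\rm T}\hat PA_c,\qquad A_c=S+J_y\hat\theta+J_u\hat L .$$
Hence $\|\hat L\|\le2^i$ and $\|A_c^l\|\le2^i(1-4^{-i})^{l/2}$.

Define the residual $r$ and the auxiliary input $v$, over the whole history, by
$$r_k=(\mathcal D\zeta)_k=y_k-\hat\theta\psi_k^\nu,\qquad v_k=(\mathcal L\zeta)_k=u_k-\hat L\psi_k^\nu .$$
The inverse of $\zeta\mapsto(r,v)$ is $[\Psi\;\;\Gamma]=\sum_lJ^{\rm T}A_c^lJ\lambda^l$. Thus
$$\Psi\mathcal D+\Gamma\mathcal L=I,\qquad \|\mathcal D\|_*,\|\mathcal L\|_*,\|\Psi\|_*,\|\Gamma\|_*\le c^i . \tag{3}$$
These relations hold however poor the predictor is. Its error is measured by $\delta=\|\mathcal D\mathcal N\|_*$.

The action network starts at a time $\tau$, with an amplitude limit $a$. It produces
$$v_k=W_k\phi_k,\qquad \phi_k=\big(r^+_{k-l}/(l+1)\big)_{l\ge0},\qquad W_\tau=0 . \tag{4}$$
Once $y_{k+1}$ is observed, the weights are updated by
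$$W_{k+1}=\operatorname{Proj}_{\{W:\,|W\phi_{k+1}|\le a\}}\big(W_k-a^{-2}\nabla_k\big),\qquad \nabla_k=\sum_{j=\tau}^k\Gamma_{k-j}^{\rm T}G\zeta_k\phi_j^{\rm T}. \tag{5}$$
The projection is in the Frobenius norm. At any time only finitely many weights are nonzero.

### 3.2. Online implementation of the algorithm

Fix $0\le\alpha<1$, and put
$$Z_t=\Big(1+\sum_{k<t}|\zeta_k|^2\Big)^{1/2},\qquad X_t=\langle\zeta\rangle_t .$$
A *pulse train* of height $H$ and half-width $\ell$ consists of $m$ consecutive blocks of $2\ell+1$ samples. Block $q$ is zero except at its centre, where it equals $H$ times the $q$th unit vector.

Time is divided into epochs, the first starting at $0$. An epoch starting at $t$ sets
$$Z=Z_t,\quad X=X_t,\quad s=Z^\alpha,\quad b=Z^{(1+\alpha)/2},\quad \ell=\lceil\log_2Z\rceil .$$
It runs trials $i=1,2,\dots$, with
$$g_i=2^{i^3},\qquad a=g_ib,\qquad H=g_i(b+X).$$
Note that $1\le s\le b\le a\le H$. Trial $i$ has four steps.

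1. **Probe.** Apply as $u$ a pulse train of height $H$ and half-width $2mi$.

2. **Fit.** Let $\mathsf Y$ and $\mathsf M^\nu$ have the columns $y_k$ and $\psi_k^\nu$, for the times $k$ of Step 1. For each $\nu\le i$ and each $q\le\operatorname{rank}\mathsf M^\nu$, form $\hat\theta=\mathsf Y(\mathsf M_q^\nu)^\dagger$, where $\mathsf M_q^\nu$ is the singular value truncation of rank $q$. Among the $i$-admissible candidates, select one minimizing $\max|r_k|$ over Step 1. Ties are broken by a fixed rule. If no candidate is admissible, the trial *fails*.

3. **Validate.** Apply $u_k=\hat L\psi^\nu_k+v_k$, with $v$ a pulse train of height $H$ and half-width $\ell$.

4. **Tune.** From the next time $\tau$, use the same feedback with $v$ given by (4)–(5). Let $f=\Psi r^-+\Gamma v^-$, which is known at time $\tau$. The next epoch starts at the first time $\tau+N$ for which
$$\Big(\sum_{k=\tau}^{\tau+N-1}|\zeta_k|^2\Big)^{1/2}>Z_\tau+\Big(\sum_{k\ge\tau}|f_k|^2\Big)^{1/2}. \tag{6}$$

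In Steps 3 and 4, the trial also fails as soon as a new measurement gives
$$|r_k|>\min\{H,\,2^{i^4}s\}. \tag{7}$$
That time $k$ becomes the first sample of trial $i+1$. Test (6) has priority over (7).

Every trial takes at least one sample, so these rules define a deterministic causal controller $\mathcal C_\alpha$ for all time.

### 3.3. Attenuation achieved by the algorithm

The main theorems are reached through six lemmas. Fix $x_0$, $w$ and $T$, and consider only samples and events up to time $T$.

Within trial $i$, the letter $\kappa$ denotes a number of the form $c^{i^2}$, which may change from line to line. Every such number is eventually dominated by $g_i$, and $g_i$ by $2^{i^4}$. This is how the algorithm overtakes the unknown plant constants. Put $n_1=\max\{n,\deg\mathcal N\}$.

**Lemma 4.** *Let $\mathcal L$ be any polynomial of degree at most $i$ with $\mathcal L(0)=[0\;\;I]$ and $\|\mathcal L\|_*\le c^i$. Suppose that, on an interval $\mathcal I\subset[0,T]$, the signal $\mathcal L\zeta$ is a pulse train of height $H$ and half-width at least $m(i+n_1)$. Then every polynomial matrix $F$ of degree at most $i$ satisfies*
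$$H\|F\mathcal N\|_*\le\kappa\Big(\max_{k\in\mathcal I}|(F\zeta)_k|+\rho\|F\|_*\Big).$$

**Proof.** Put $M=\mathcal L\mathcal N$, $\chi=\det M$ and $V=F\mathcal N\operatorname{adj}M$. Then $\chi(0)=1$, $\|\chi\|_*\le c^i$, and $\chi$ and $V$ have degree at most $m(i+n_1)$.

Since $e$ is in the range of $\mathcal N$, one has $V\mathcal Le=\chi Fe$. That is,
$$V\mathcal L\zeta=\chi F\zeta+(V\mathcal L-\chi F)\zeta^* .$$
Evaluate this $l$ samples after the centre of block $q$, for $0\le l\le m(i+n_1)$. The left side is $H$ times column $q$ of $V_l$. The term $\chi F\zeta$ uses values of $F\zeta$ in that block only. Hence
$$H\|V_l\|\le c^i\big(\max_{\mathcal I}|F\zeta|+\rho\|F\|_*\big).$$
Finally, $F\mathcal N=VM/\chi$ has degree at most $i+n_1$, and coefficient $l$ of the series $1/\chi$ has modulus at most $\|\chi\|_*^l$. □

**Lemma 5.** *From the start of an epoch through its trial $i$, both $|\zeta_k|$ and $X_{k+1}$ are at most $\kappa(H+\rho)$.*

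**Proof.** Let $Y_i$ be the maximum of $X$ and all $|\zeta_k|$ in trials $1,\dots,i$. The recent peaks are at most $Y_i$.

Step 1 lasts at most $ci$ samples. By Lemma 1(a), its samples are bounded by $c^i(Y_{i-1}+H+\rho)$. In Steps 3 and 4, $|r_k|\le H$ and $|v_k|\le H$. Split $\zeta=\Psi r+\Gamma v$ at the start of Step 3, and apply (3) and Lemma 3. This gives
$$Y_i\le c^i(Y_{i-1}+H+\rho).$$
Since $Y_0=X\le H$ and $H$ increases with $i$, iteration proves the claim. □

**Lemma 6.** *There are a constant $i_0\ge n_1$ and a number $\kappa_1=c_1^{i^2}$ such that, in each trial $i\ge i_0$:*

(a) *if $H\ge\kappa_1\rho$, an admissible candidate exists;*

(b) *any selected predictor has $\delta\le\kappa\rho/H$.*

**Proof.** Work at order $n$, and write $\mathsf M=\mathsf M^n$. Let $\mathcal S$ be the span of the regressors of all signals $\mathcal N\xi$. By Lemma 1, it is the reachable subspace of $(S+J_y\theta,J_u)$. Let $\Pi$ be its orthogonal projector, $q=\dim\mathcal S$ and $\theta_0=\theta\Pi$.

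*The pair $(S+J_y\theta_0,J_u)$ is stabilizable.* This is a form of the minimum-norm predictor property of Kumaresan (1983). The reachable subspace is again $\mathcal S$, and the quotient dynamics are $(I-\Pi)S$ on $\mathcal S^\perp$. Suppose an eigenvector $\xi$ of this map had an eigenvalue of modulus at least one. Then equality would hold in
$$|(I-\Pi)S\xi|\le|S\xi|\le|\xi|.$$
So $\xi$ would be an eigenvector of $S$ with that eigenvalue, which is impossible because $S$ is nilpotent.

One gain therefore stabilizes all pairs near this one, with uniformly bounded cost. Choose $i_0\ge n_1$ so that a fixed neighbourhood of $\theta_0$ is $i_0$-admissible.

*The candidate of rank $q$ is near $\theta_0$.* The regressors of $e$ lie in $\mathcal S$, and $|\zeta^*_k|\le c\rho$. With $\mathsf N=\mathsf Y-\theta_0\mathsf M$, this gives
$$\sigma_{q+1}(\mathsf M)\le\|(I-\Pi)\mathsf M\|\le\kappa\rho,\qquad\|\mathsf N\|\le\kappa\rho .$$
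For a unit vector $h\in\mathcal S$, define $F_h$ by $(F_h\zeta)_k=h^{\rm T}\psi_k^n$. Then $F_h\mathcal N\ne0$, so compactness gives $\|F_h\mathcal N\|_*\ge1/c$. Lemma 4, with $\mathcal L=[0\;\;I]$, yields $|h^{\rm T}\mathsf M|\ge H/\kappa-c\rho$. Thus $\|\mathsf M_q^\dagger\|\le\kappa/H$ when $H\ge\kappa_1\rho$ and $c_1$ is large.

Let $U=\mathsf M\mathsf M_q^\dagger$. This orthogonal projector has the same rank as $\Pi$, so
$$\|U-\Pi\|=\|(I-\Pi)U\|\le\kappa\rho/H.$$
The candidate $\hat\theta=\mathsf Y\mathsf M_q^\dagger$ satisfies
$$\hat\theta-\theta_0=\theta_0(U-\Pi)+\mathsf N\mathsf M_q^\dagger,\qquad \mathsf Y-\hat\theta\mathsf M=\theta_0(I-U)\mathsf M+\mathsf N(I-\mathsf M_q^\dagger\mathsf M).$$
These have norms at most $\kappa\rho/H$ and $\kappa\rho$. Enlarging $c_1$ proves (a).

When $H\ge\kappa_1\rho$, the selected predictor therefore has residuals at most $\kappa\rho$ in Step 1. When $H<\kappa_1\rho$, the same follows from Lemma 5 and admissibility. Lemma 4 with $F=\mathcal D$ proves (b). □

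**Lemma 7.** *Put $\Lambda=H+(\ell+1)(\rho+s)$. In trial $i$:*

(a) *every sample of Steps 3 and 4 has $|r_k|\le\kappa(\rho+s)$;*

(b) *if $i\ge i_0$ and the trial fails, then $\min\{H,2^{i^4}s\}\le\kappa\rho$;*

(c) *there is a constant $c_0$ such that $\delta\le\kappa(\rho+s)/H$ whenever $Z\ge c_0$ and Step 4 is reached;*

(d) *the $\ell_2$ norm of $\zeta$ is at most $\kappa\Lambda$ over Steps 1 and 3, and at most $\kappa(Z+\Lambda)$ over Step 4.*

**Proof.** First let $i\ge i_0$. By Lemma 1,
$$r=\mathcal D\zeta^*+\mathcal D\mathcal N\mathcal K\zeta .$$
The filter $\mathcal D\mathcal N$ has no constant term, so $|r_k|\le\kappa\rho+c\delta X_k$. By (3) and Lemma 6, $\delta\le\kappa\min\{1,\rho/H\}$. Lemma 5 then gives $|r_k|\le\kappa\rho$, also at a time when (7) occurs. Together with Lemma 6, this proves (a)–(c).

For $i<i_0$, test (7) gives $|r_k|\le cs$ at every sample of Steps 3 and 4, which proves (a). Choose $c_0$ so that $Z\ge c_0$ implies $\ell\ge m(i_0+n_1)$. Lemma 4 applied to Step 3 then proves (c).

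For (d), Step 1 is covered by Lemma 5. In Step 3, split $\zeta=\Psi r+\Gamma v$ at the start of the step. The past contributes at most $\kappa(H+\rho)$ by Lemmas 3 and 5. The pulses contribute at most $\kappa H$, and the residuals at most $\kappa(\ell+1)(\rho+s)$.

In Step 4, (6) does not hold before the last sample is included. By Lemmas 3 and 5, the norm over that step is at most $Z_\tau+\kappa\Lambda$. So a trial changes $Z_t$ to at most $2Z_t+\kappa\Lambda$. Iterating over the trials gives $Z_\tau\le\kappa(Z+\Lambda)$. □

**Lemma 8.** *With $\varepsilon=(\rho+s)/a$, the samples of trial $i$ satisfy*
$$\sum\big(|z_k|^2-|z_k^*|^2\big)\le\kappa\Lambda^2+\kappa\varepsilon^2Z^2 .$$

**Proof.** By Lemma 7(d), only Step 4 needs attention. Let $\kappa_2=c_2^{i^2}$, with $c_2$ large. If $Z<c_0$ or $\varepsilon\ge1/\kappa_2$, Lemma 7(d) already gives the claim. Assume therefore that $Z\ge c_0$ and $\varepsilon<1/\kappa_2$, so that $\delta\le\kappa\varepsilon$. None of the factors $\kappa$ below depends on $c_2$.

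*Representation of $K$.* By (3) and $\mathcal K\mathcal N=I$,
$$(\mathcal K\Gamma)(\mathcal L\mathcal N)=I-\mathcal K\Psi\mathcal D\mathcal N .$$
The last product has norm at most $\kappa\varepsilon\le1/2$. A Neumann series shows that the square filter $\mathcal K\Gamma$ has a summable inverse of norm at most $\kappa$.

Put $F=-(\mathcal K\Gamma)^{-1}\mathcal K\Psi$, so that $\|F\|_*\le\kappa$. From $\mathcal K\zeta^*=0$ and (3) one gets $\mathcal L\zeta^*=F\mathcal D\zeta^*$. Hence $\mathcal Le=v-Fr+F\mathcal De$. Using (3) again, with $e=\mathcal N\mathcal Ke$, gives
$$e=\Gamma(v-Fr)+\Xi e,\qquad \Xi=(\Psi+\Gamma F)\mathcal D\mathcal N\mathcal K,\qquad\|\Xi\|_*\le\kappa\varepsilon . \tag{8}$$
The predictor error acts here on $e$ alone, which is why its effect will be of second order.

*Reduction to a linear term.* In the rest of this proof, signal norms and inner products are taken over the samples of Step 4. Splitting (8) at $\tau$ gives
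$$e=\Gamma(v^+-Fr^+)+\Xi e^++e^{\rm past},\qquad\sum_{k\ge\tau}|e^{\rm past}_k|\le\kappa\Lambda ,$$
by Lemmas 3 and 5. Splitting $e=\mathcal OG^{1/2}e$ in the same way gives $\|G^{1/2}e\|^2\ge\|e\|^2/c-\kappa\Lambda^2$.

Put $\mathcal R=\langle G\zeta,\Gamma(v^+-Fr^+)\rangle$. Since $|\zeta_k|\le\kappa\Lambda$,
$$\begin{aligned}\|z\|^2-\|z^*\|^2&=2\langle G\zeta,e\rangle-\|G^{1/2}e\|^2\\&\le2\mathcal R+\kappa\varepsilon\|\zeta\|\|e\|-\|e\|^2/c+\kappa\Lambda^2\\&\le2\mathcal R+\kappa\varepsilon^2\|\zeta\|^2+\kappa\Lambda^2 .\end{aligned} \tag{9}$$

*The gradient update.* Let $W^*=[F_0\;\;2F_1\;\;3F_2\;\cdots]$. Then $W^*\phi_k=(Fr^+)_k$ and $\|W^*\|_{\rm F}\le\kappa$. By Lemma 7(a), $|\phi_k|\le\kappa\varepsilon a$. For large $c_2$, therefore, $|W^*\phi_k|\le a$ at every sample of the step.

Put $\Delta_k=\|W_{k+1}-W_k\|_{\rm F}$. At the last sample, define $W_{k+1}$ without projection, for the analysis only. The projection inequality gives
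$$\langle\nabla_k,W_{k+1}-W^*\rangle_{\rm F}\le\frac{a^2}2\big(\|W_k-W^*\|_{\rm F}^2-\|W_{k+1}-W^*\|_{\rm F}^2-\Delta_k^2\big). \tag{10}$$
By the definition of $\nabla_k$,
$$\mathcal R=\sum_k\langle\nabla_k,W_{k+1}-W^*\rangle_{\rm F}+\sum_k\sum_{j=\tau}^k(G\zeta_k)^{\rm T}\Gamma_{k-j}(W_j-W_{k+1})\phi_j .$$
Use $\|W_j-W_{k+1}\|_{\rm F}\le\Delta_j+\dots+\Delta_k$ and the Cauchy–Schwarz inequality. The double sum is at most
$$\|G\|\,\|\Gamma\|_*\max_j|\phi_j|\;\|\zeta\|\,\|\Delta\|\le\frac{a^2}2\|\Delta\|^2+\kappa\varepsilon^2\|\zeta\|^2 .$$
Summing (10) cancels the term in $\Delta$ and leaves $\mathcal R\le\kappa a^2+\kappa\varepsilon^2\|\zeta\|^2$. Insert this in (9), and use $a\le\Lambda$, $\varepsilon\le1$ and Lemma 7(d). □

**Lemma 9.** *If an epoch ends in trial $i$, the next epoch starts with recent peak at most $\kappa(a+\rho)$.*

**Proof.** In Step 4, $\zeta-f=\Psi r^++\Gamma v^+$ is bounded by some $\omega=\kappa(a+\rho)$. Hence (6) implies $Z_\tau<\omega\sqrt N$.

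Samples before $\tau$ have size at most $Z_\tau$. By Lemma 3, $|f_{\tau+k}|\le\kappa Z_\tau/(k+1)$. Since $(k+1)(N-k)\ge N$ for $0\le k<N$,
$$X_{\tau+N}\le\omega+\kappa Z_\tau/N\le\kappa\omega .\qquad\square$$

The first theorem compares the learner with every stabilizing controller on every disturbance.

**Theorem 1.** *Let $0\le\alpha<1$ and $\beta=2/(1+\alpha)$. For each plant satisfying Assumption 1 and each stabilizing controller $K$, there is a constant $c$ such that $\mathcal C_\alpha$ gives, for all $x_0$, $w$ and $T$,*
$$\|z\|_T^2\le\|z^*\|_T^2+c\big(\|w\|_T^{1+\alpha}+\rho^\beta\|w\|_T+\rho^{2\beta}\big). \tag{11}$$

**Proof.** Consider one epoch. Let $i$ be its last trial begun by time $T$, and put $\mu=1+\rho/s\le2\rho$. In trial $i'$ one has $\varepsilon Z=\mu b/g_{i'}$, and the series $\sum c^{i'^2}/g_{i'}^2$ converges. By Lemma 8, the excess cost of the epoch is at most
$$(\kappa\Lambda)^2+c\mu^2b^2, \tag{12}$$
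with $\kappa$ and $\Lambda$ evaluated at trial $i$.

Set $\eta=(\beta-1)/4\in(0,1/4]$. Every factor $\kappa$ of that trial satisfies
$$\kappa\le c\mu^\eta,\qquad\kappa a\le c\mu^\eta(b+\rho),\qquad\kappa H\le c\mu^\eta(b+X+\rho). \tag{13}$$
This is clear if $i\le i_0$. Otherwise trial $i-1$ failed, and Lemma 7(b) leaves two cases.

- If $2^{(i-1)^4}s\le\kappa\rho$, then $\mu\ge2^{(i-1)^4}/\kappa$. So $\kappa g_i\le c\mu^\eta$, which gives (13).
- If $g_{i-1}(b+X)\le\kappa\rho$, then $a\le H\le\kappa\rho$, because $g_i/g_{i-1}\le8^{i^2}$. Since $g_is\le H$, also $\mu\ge g_i/\kappa$. So every factor $\kappa$ is at most $c\mu^\eta$, which again gives (13).

Now index the epochs by $j$. The first starts with $X=0$. By Lemma 9 and (13), each later one starts with $X\le c\mu_{j-1}^\eta(b_{j-1}+\rho)$. Also
$$\mu_j\le\mu_{j-1},\qquad\mu^\eta(\rho+s)\le c(s+\rho^{1+\eta}),\qquad(\ell+1)s\le cb,$$
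where the last inequality uses $\alpha<1$. So in epoch $j$, (13) gives
$$\kappa\Lambda\le c\big(\mu_jb_j+\mu_{j-1}b_{j-1}+(\ell_j+1)\rho^{1+2\eta}\big).$$
The middle term is absent in the first epoch.

By (6), $Z^2$ at least doubles from one epoch to the next. Moreover $\mu^2b^2\le2Z^{1+\alpha}+2\rho^2Z^{1-\alpha}$. With $\bar Z=Z_{T+1}$, summing (12) yields
$$\|z\|_T^2-\|z^*\|_T^2\le c\big(\bar Z^{1+\alpha}+\rho^2\bar Z^{1-\alpha}+\rho^{1+\beta}(1+\log\bar Z)^3\big).$$
The last two terms are at most $c(\rho^\beta)^{2-\sigma}\bar Z^\sigma$, with $\sigma=1-\alpha$ and $\sigma=1-1/\beta$ respectively. Both values lie in $(0,1]$. Therefore
$$\|z\|_T^2-\|z^*\|_T^2\le c\big(\bar Z^{1+\alpha}+\rho^\beta\bar Z+\rho^{2\beta}\big). \tag{14}$$

By Lemma 1(c) and $\|z^*\|_T\le c(\|w\|_T+\rho)$, this implies
$$\bar Z^2\le c\big(\|w\|_T^2+\bar Z^{1+\alpha}+\rho^\beta\bar Z+\rho^{2\beta}\big).$$
Since $\alpha<1$ and $\rho\ge1$, it follows that $\bar Z\le c(\|w\|_T+\rho^\beta)$. Substitution in (14) proves (11). □

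**Theorem 2.** *Let $0\le\alpha<1$ and $(1+\alpha)\beta\ge2$. For each plant satisfying Assumptions 1 and 2 with $\gamma^*>0$, there is a constant $c$ such that $\mathcal C_\alpha$ gives, for all $x_0$, $w$ and $T$,*
$$\|z\|_T\le\gamma^*\|w\|_T+c\big(\|w\|_T^\alpha+\rho^\beta\big). \tag{15}$$
*In particular, $\mathcal C_0$ gives $\|z\|_T\le\gamma^*\|w\|_T+c\rho^2$. Under Assumption 1 alone, (15) holds with $\gamma^*$ replaced by any $\gamma>\gamma^*$, with $c$ depending also on $\gamma$.*

**Proof.** As $\rho\ge1$, it is enough to take $\beta=2/(1+\alpha)$. Let $K$ have attenuation at most $\gamma>0$, so that $\|z^*\|_T\le\gamma\|w\|_T+c\rho$. For large $c'$, the right side of (11) is at most
$$\big(\gamma\|w\|_T+c'(\|w\|_T^\alpha+\rho^\beta)\big)^2.$$
Under Assumption 2, Lemma 2 allows $\gamma=\gamma^*$. □

The bounds hold for every sequence $w$, so they cover an opponent who knows the algorithm and reacts to its inputs. If $w$ has finite energy, then so does $z$, and $x_k\to0$ by detectability. For the state-feedback game of Al-Tamimi et al. (2007), all hypotheses hold when $(A,B)$ is stabilizable, $R>0$ and $E\ne0$.

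## 4. Limits of online $H_\infty$ controller design for a first-order plant

### 4.1. $H_\infty$ solution based on the model

For $0\le\epsilon\le1$, consider
$$\Sigma_\epsilon:\quad x_{k+1}=\tfrac{1-\epsilon}2(x_k+u_k)+w_k,\qquad y_k=x_k,\quad R=1,\quad x_0=0 .$$
These plants satisfy the hypotheses of Theorem 2. The feedback $u=-\frac{1-\epsilon}{1+\epsilon}x$ places the pole at $\epsilon(1-\epsilon)/(1+\epsilon)\in[0,1)$. The closed-loop gain is largest at zero frequency, and evaluating it there gives
$$\gamma^*_\epsilon\le\sqrt{2/(1+\epsilon^2)} . \tag{16}$$

### 4.2. Lower bounds for model-free designs

**Theorem 3.** *Consider any deterministic causal controller, and let $0\le\alpha<1$ and $\beta>0$.*

(a) *If it satisfies (15) on $\Sigma_0$ and on one $\Sigma_\epsilon$ with $\epsilon>0$, then $(1+\alpha)\beta\ge2$.*

(b) *For every sufficiently large $T$, there are $\epsilon\in[0,1]$ and a disturbance with values in $[3/4,5/4]$ for which $\|z\|_T\ge\gamma_\epsilon^*\|w\|_T+1/100$ on $\Sigma_\epsilon$.*

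(c) *If it satisfies (15) on $\Sigma_0$, then on the stable plant $x_{k+1}=(x_k-u_k)/2+w_k$ it satisfies no bound of the form $\|z\|_T\le c(1+\|w\|_T)$.*

**Proof.** Run the controller on $\Sigma_0$ with $w\equiv1$. Put
$$N=T+1\ge4,\qquad\xi_k=x_k-1,\qquad\omega_k=u_k+1,\qquad\sigma^2=\|\xi\|_T^2+\|\omega\|_T^2 .$$
Then $\xi_{k+1}=(\xi_k+\omega_k)/2$, and
$$x_k^2+u_k^2=2+4(\xi_k-\xi_{k+1})+\xi_k^2+\omega_k^2 .$$
Summing, with $\xi_0=-1$, gives
$$\|z\|_T^2=2N-4-2(\xi_T+\omega_T)+\sigma^2\ge2N-8+\sigma^2/2 . \tag{17}$$

The controller produces the same $x$ and $u$ on $\Sigma_\epsilon$ under the disturbance $w_k^\epsilon=1+\epsilon(\xi_k+\omega_k)/2$. This disturbance satisfies $|w^\epsilon_k-1|\le\epsilon\sigma$ for $k\le T$, and $\|w^\epsilon\|_T\le\sqrt N+\epsilon\sigma/\sqrt2$. Using (16), (17) and $1-(1+\epsilon^2)^{-1/2}\ge\epsilon^2/4$, one obtains
$$\|z\|_T-\gamma_\epsilon^*\|w^\epsilon\|_T\ge\frac{\epsilon^2\sqrt{2N}}4-\epsilon\sigma-\frac8{\sqrt{2N}} . \tag{18}$$

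(a) On $\Sigma_0$, (15) gives $\|z\|_T\le\sqrt{2N}+cN^{\alpha/2}$. By (17),
$$\sigma\le cN^{(1+\alpha)/4}=o(\sqrt N). \tag{19}$$
The right side of (18) therefore grows like $\sqrt N$. By (15) on $\Sigma_\epsilon$, the left side is at most $c(N^{\alpha/2}+N^{\beta(1+\alpha)/4})$. This requires $(1+\alpha)\beta\ge2$.

(b) If $\sigma\ge N^{1/4}/4$, then (17) shows that the offset on $\Sigma_0$ is at least $1/(64\sqrt2)-o(1)$. Otherwise take $\epsilon=N^{-1/4}$. Then $|w_k^\epsilon-1|\le1/4$, and (18) gives an offset of at least $(\sqrt2-1)/4-o(1)$. Both exceed $1/100$ for large $N$.

(c) On this plant the disturbance $w=\omega$ produces the same signals. Its norm is $o(\sqrt N)$ by (19), while $\|z\|_T^2\ge2N-8$. □

## 5. Conclusion

Under Assumptions 1 and 2, a positive optimal $H_\infty$ attenuation can be attained online with no model and no access to the disturbance. The price is an additive offset, quadratic in the initial state and the disturbance peak, and independent of the horizon and the disturbance energy. Theorems 2 and 3 together show that $(1+\alpha)\beta\ge2$ describes exactly how deterministic controllers can trade the peak term against a sublinear energy term.

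Two limitations remain. The constants and probing pulses are very large, so the construction settles what is attainable but is not a practical design. Also, (15) is not a small-gain certificate. By Theorem 3(c), no deterministic controller can satisfy (15) on all these plants and also keep a finite $\ell_2$ gain on each of them.
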